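\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Tr}{\mathfrak{T}}
\newcommand{\Un}{\mathfrak{U}}
\newcommand{\Aut}{\mathfrak{A}}
\newcommand{\PIn}{\mathcal{PI}^-(\Psi)}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\sk}{\mathtt{sk}}
\newcommand{\cp}{\mathtt{cp}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\TwoExp}{\textsc{2ExpTime}}

\begin{document}
\title{Connection-minimal Abduction in \EL:\\
A Complete Construction and\\ Tight Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
TBox abduction explains a missing subsumption by proposing axioms that would
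make it follow. For the description logic \EL, Haifani, Koopmann, Tourret and
Weidenbach introduced connection-minimal hypotheses and proposed to compute a
subclass, the packed ones, from first-order prime implicates. They obtained
termination for subset-minimal hypotheses and left the complexity open.
We give a translation whose prime implicates yield exactly the
connection-minimal hypotheses, packed or not, for every \EL\ TBox. This also
corrects the earlier characterization, which fails in both directions.
All these hypotheses can be computed in doubly exponential time, which is
optimal. Recognizing one is \TwoExp-complete, even for a fixed hypothesis with
one axiom. Up to logical equivalence, recognition is \Exp-complete, but remains
\TwoExp-complete for packed hypotheses. Finally, with right-hand sides split
into single atoms, the subset-minimal hypotheses of the earlier method can be
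recognized in polynomial time and listed in singly exponential time.
\end{abstract}

\section{Introduction}

Many large ontologies are written in the description logic \EL, where
subsumption is decidable in polynomial time~\cite{BBL}. When an expected
subsumption $C_1\isa C_2$ does not follow from a TBox, \emph{abduction} looks
for a set of axioms, the \emph{hypothesis}, that closes the gap. Most such sets
are of little use to an ontology engineer. Haifani, Koopmann, Tourret and
Weidenbach~\cite{HKTW} therefore introduced \emph{connection minimality}: a
hypothesis should link, node by node, a concept that already subsumes $C_1$ to
a minimal concept that is already subsumed by $C_2$. It is \emph{packed} if its
left-hand sides cannot be enlarged.

As an example, take the following TBox about admissions:
\begin{align*}
\T_{\mathrm a}=\{\;&\s{Graduate}\isa\exists\s{took}.\s{Seminar},\qquad
 \exists\s{took}.(\s{Logic}\sqcap\s{Coding})\isa\s{Eligible},\\
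 &\exists\s{took}.\s{Logic}\sqcap\exists\s{took}.\s{Coding}\sqcap
 \exists\s{took}.\s{Writing}\isa\s{Eligible}\;\}.
\end{align*}
Graduates have taken a seminar, and one becomes eligible through a joint course
in logic and coding, or through courses in three subjects. The observation
$\s{Graduate}\isa\s{Eligible}$ does not follow. Each admission rule gives a
packed connection-minimal hypothesis:
\begin{align*}
\Hy_{\mathrm a1}&=\{\s{Seminar}\isa\s{Logic}\sqcap\s{Coding}\},\\
\Hy_{\mathrm a2}&=\{\s{Seminar}\isa\s{Logic},\ \s{Seminar}\isa\s{Coding},\
 \s{Seminar}\isa\s{Writing}\}.
\end{align*}

The main theorem of Haifani et al.~\cite[Th.~11]{HKTW} states that the packed
hypotheses coincide, up to equivalence, with the \emph{constructible} ones,
which are assembled from prime implicates of a first-order translation. It does
not cover unpacked hypotheses. On cyclic TBoxes, termination is obtained only
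for subset-minimal constructible hypotheses, with a doubly exponential estimate
of the running time, and the complexity is posed as an open question. Moreover,
the theorem does not hold as stated. The hypothesis $\Hy_{\mathrm a2}$ is
equivalent to no constructible one, and the other direction fails as well
(Sect.~\ref{sec:conmin}).

We prove an exact construction theorem for \emph{all} connection-minimal
hypotheses, which also identifies the packed ones (Sect.~\ref{sec:method}). It
comes with an algorithm that terminates on every TBox in doubly exponential
time. Singly exponential time suffices to list all constructible hypotheses up
to equivalence, whether subset-minimal or not. We then determine the complexity
of recognizing hypotheses (Sect.~\ref{sec:complexity}). Recognizing a
connection-minimal hypothesis is \TwoExp-complete. Up to equivalence the problem
is \Exp-complete, but for packed hypotheses it stays \TwoExp-complete. As a
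consequence, no polynomial-time preprocessing can make the earlier
characterization true.

The closest work is~\cite{HKTW} (see also~\cite{Haifani}), from which we take
the definitions, the use of prime implicates, the duplication of predicates and
the presaturation. TBox abduction under other criteria is studied
in~\cite{DWM,WDL}. The complexity results of~\cite{Bienvenu,Koopmann,HKMT}
concern concept and ABox abduction, and do not address connection minimality.

Several of our tools are known. Canonical models and the bottom-up computation
of types are standard for \EL~\cite{BBL,LW}, and our \Exp\ bounds are in the
spirit of those for conservative extensions and query
containment~\cite{LW,BLW}. Propositional Horn encodings of \EL\ reasoning are
used in axiom pinpointing~\cite{SV}, and the enumeration of Horn explanations is
studied in~\cite{EM,BBCKM}. Comparing tape cells through binary addresses is a
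classical technique~\cite{VS}, and doubly exponential blow-ups for conditions on
prefixes are familiar from safety properties~\cite{KV}. The new step in our
\TwoExp\ lower bound is to express such a condition through the minimality of an
\EL\ concept.

\section{Preliminaries}

\EL\ concepts are built from $\top$ and atomic concepts, also called
\emph{names}, using $C\sqcap D$ and $\exists r.C$. Conjunctions are read as
sets. A TBox is a finite set of concept inclusions (CIs) $C\isa D$, with the
usual semantics~\cite{BHLS}. For finite sets $L,X$ of names, $L\isa X$
abbreviates the \emph{flat} CI $\bigsqcap L\isa\bigsqcap X$, where
$\bigsqcap\emptyset=\top$. Two TBoxes are \emph{equivalent} if they have the
same models.

\begin{definition}
An \emph{abduction problem} $\langle\T,\Sigma,C_1\isa C_2\rangle$ consists of a
TBox $\T$, a finite set $\Sigma$ of names, and names $C_1,C_2$ with
$\T\not\models C_1\isa C_2$. A \emph{hypothesis} is a set $\Hy$ of flat CIs over
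$\Sigma$, none entailed by $\T$, with $\T\cup\Hy\models C_1\isa C_2$.
\end{definition}

We assume that $\T$ is in \emph{normal form}, that is, its CIs have the shapes
\[
A\isa B,\qquad A_1\sqcap A_2\isa B,\qquad \exists r.A\isa B,\qquad
A\isa\exists r.B,
\]
where $A,A_1,A_2,B$ are names or $\top$. Every TBox has a conservative extension
in normal form, of linear size and computable in polynomial
time~\cite[Sect.~6.1]{BHLS}. The new names are kept out of $\Sigma$, so this
does not affect the hypotheses of Def.~\ref{def:cm} below. TBoxes in examples
and reductions are normalized tacitly. We write $n$ for the number of symbol
occurrences in the problem, and $N$ for the set of its names together
with~$\top$.

A \emph{tree} $\Tr$ is a finite rooted tree with a role on each edge and a label
$l(w)\subseteq\Sigma$ on each node $w$. It represents a concept $C_\Tr$ in the
usual way, and each concept $D$ with names in $\Sigma$ has a \emph{description
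tree} $\Tr_D$~\cite{BKM}. A \emph{weak homomorphism} between trees preserves the
root and the role-labeled edges, and ignores node labels.

An \emph{implicate} of a clause set is a clause that it entails. An implicate is
\emph{prime} if it entails every implicate by which it is entailed.

\section{Connection-minimal Abduction}\label{sec:conmin}

A \emph{deletion} removes from a tree either one name from one label, or one
non-root node with its descendants. A \emph{pruning} results from zero or more
deletions. We call $\Tr$ a \emph{subsumee} if $\T\models C_\Tr\isa C_2$, and a
\emph{minimal} one if no deletion leaves a subsumee. Pruning weakens a concept,
so no proper pruning of a minimal subsumee is a subsumee. Every subsumee can be
pruned to a minimal one. This is minimality under removal of conjuncts in
subexpressions, written $\preceq_\sqcap$ in~\cite{HKTW}.\footnote{The recursive
clauses of~\cite[Def.~6]{HKTW} omit the case of pruning inside one conjunct
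while keeping the others. We follow the explanation given with that definition,
which is also the meaning used in the proofs there. Example~\ref{ex:fail} is
valid under both readings.}

\begin{definition}[Haifani et al.]\label{def:cm}
A hypothesis $\Hy$ is \emph{connection-minimal} if there are concepts $D_1,D_2$
with names in $\Sigma$ and a weak homomorphism $\phi$ from $\Tr_{D_2}$ to
$\Tr_{D_1}$ such that $\T\models C_1\isa D_1$, the tree $\Tr_{D_2}$ is a minimal
subsumee, and $\Hy$ consists of those CIs $l_1(\phi(w))\isa l_2(w)$ that $\T$
does not entail. Here $l_i$ is the labeling of $\Tr_{D_i}$ and $w$ ranges over
the nodes of $\Tr_{D_2}$.

It is \emph{packed} if $D_1,D_2,\phi$ can be chosen so that no other choice of
$D_1$ and $\phi$ for the same $D_2$ enlarges $l_1\circ\phi$ at one node and
leaves it unchanged elsewhere.
\end{definition}

All choices of $D_1$ are captured by one finite structure, the \emph{canonical
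model} $\G$. Its vertices are a vertex $u_0$ and the CIs $e=(A\isa\exists r.B)$
of $\T$. Put $F(u_0)=C_1$ and $F(e)=B$. There is an $r$-edge from $u$ to
$e=(A\isa\exists r.B)$ if $\T\models F(u)\isa A$, and a name $A'$ holds at $u$
if $\T\models F(u)\isa A'$. Let $\lambda(u)$ be the set of names from $\Sigma$
that hold at $u$. All of this is computable in polynomial time.

\begin{definition}
A \emph{match} is a triple $\M=(\Tr,h,L)$, where $h$ maps the nodes of the tree
$\Tr$ to $\G$ preserving role-labeled edges, and $L(w)\subseteq\lambda(h(w))$
for each node $w$. It yields the TBox
\[
\Hy(\M)=\{L(w)\isa l(w)\mid w\text{ a node of }\Tr,\
\T\not\models L(w)\isa l(w)\}.
\]
It is \emph{rooted} if $h$ maps the root to $u_0$, and \emph{saturated} if
$L=\lambda\circ h$. A \emph{witness} is a rooted match whose tree is a minimal
subsumee. A witness is \emph{packed} if $L$ is maximal, under pointwise
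inclusion, among the rooted matches of its tree.
\end{definition}

\begin{lemma}\label{lem:witness}
A TBox is a connection-minimal hypothesis iff it equals $\Hy(\W)$ for a witness
$\W$. It is a packed one iff $\W$ can be chosen packed.
\end{lemma}

The proof is in App.~\ref{app:basic}. We call $\Hy(\W)$ \emph{saturated} if the
witness $\W$ is. Packed witnesses are saturated, since $L$ can always be
enlarged to $\lambda\circ h$.

We now recall the construction of~\cite{HKTW}. It applies to TBoxes without
$\top$, and we assume this whenever we speak of constructible hypotheses. Let
$\T^-$ be $\T$ with each name $A$ replaced by a duplicate $A^-$. Let $\Phi$
consist of $C_1(\sk_0)$, $\neg C_2^-(\sk_0)$ and the Skolemized clauses of
$\T\cup\T^-$. Take a ground prime implicate of $\Phi$ with literals
$\neg B^-(t)$, $B\in\Sigma$. For each of its argument terms $t$, let $X_t$
collect these names $B$, and let
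$\Lambda_t=\{A\in\Sigma\mid\Phi\models A(t)\}$. If all $\Lambda_t$ are
non-empty, then $\{\Lambda_t\isa X_t\mid X_t\not\subseteq\Lambda_t\}$ is
\emph{constructible}.

\begin{example}\label{ex:fail}
In the admissions example, let
$\Sigma=\{\s{Seminar},\s{Logic},\s{Coding},\s{Writing}\}$. Only $t=\sk(\sk_0)$
has $\Lambda_t\neq\emptyset$, and the only suitable prime implicate is
$\neg\s{Logic}^-(t)\vee\neg\s{Coding}^-(t)$. So $\Hy_{\mathrm a1}$ is the only
constructible hypothesis, and it is not equivalent to the packed hypothesis
$\Hy_{\mathrm a2}$.

For the other direction, take $\Sigma=\{A,A',B\}$ and
\[
\T=\{C_1\isa\exists r.A,\ C_1\isa\exists r.A',\ A'\isa A,\
\exists r.B\isa C_2\}.
\]
Here $\{A\isa B\}$ is constructible. The only minimal subsumee is $\exists r.B$,
so the only packed hypothesis is the strictly weaker $\{A\sqcap A'\isa B\}$.
\end{example}

It remains true that constructible hypotheses are connection-minimal. They form
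a subclass of the saturated ones, which Lemma~\ref{lem:plain} describes exactly.

\section{Computing All Connection-minimal Hypotheses using Prime Implicates}
\label{sec:method}

The first failure in Ex.~\ref{ex:fail} arises because $\Phi$ sends three nodes
of $D_2$ to one Skolem term, and merging nodes destroys minimality. We therefore
provide infinitely many copies of every successor. We also record which nodes
are used, which accounts for nodes with empty labels and for $\top$.

\paragraph{\textbf{Abduction Method.}}
We use a constant $\sk_0$, a unary function $\sk_e$ for each CI
$e=(A\isa\exists r.B)$ of $\T$, a unary function $\cp$ (``copy'') and a unary
predicate $P$ (``present''). Both $\top$ and its duplicate $\top^-$ are treated
as ordinary predicates. The \emph{translation} $\Psi$ consists of the following
Horn clauses, where $A,B$ range over $N$ and $r$ over the roles of $\T$:
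\begin{align}
&C_1(\sk_0) \label{c:first}\\
&A(x)\to B(x) &&\text{if }\T\models A\isa B\\
&A(x)\to r(x,\sk_e(x)),\quad A(x)\to B(\sk_e(x))
  &&\text{if }e=(A\isa\exists r.B)\in\T\\
&r(x,y)\to r(x,\cp(y)),\quad A(y)\to A(\cp(y)) \label{c:copy}\\
&\top^-(x),\quad \neg C_2^-(\sk_0) \label{c:goal}\\
&A^-(x)\to B^-(x) &&\text{if }\T\models A\isa B\\
&A_1^-(x)\wedge A_2^-(x)\to B^-(x) &&\text{if }(A_1\sqcap A_2\isa B)\in\T\\
&r(x,y)\wedge P(y)\wedge A^-(y)\to B^-(x)
  &&\text{if }(\exists r.A\isa B)\in\T. \label{c:last}
\end{align}
It is computable in polynomial time. Let $\PIn$ be the set of its negative
ground prime implicates over the predicates $P$ and $B^-$, $B\in\Sigma$. For
$\gamma\in\PIn$, put
\begin{gather*}
V_\gamma=\{\sk_0\}\cup\{t\mid\neg P(t)\in\gamma\},\qquad
X_t=\{B\mid\neg B^-(t)\in\gamma\},\\
\Lambda_t=\{A\in\Sigma\mid\Psi\models A(t)\}.
\end{gather*}
We show in App.~\ref{app:constr} that $V_\gamma$ is a tree, in which
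$\cp^i(\sk_e(t))$ is a child of $t$ via the role of $e$. The \emph{height} of
$\gamma$ is the height of this tree. Labeling each node $t$ with $\Lambda_t$
gives a concept that subsumes $C_1$. We call $\gamma$ \emph{tight} if adding one
further name from $\Sigma$ to one of these labels never gives a subsumer of
$C_1$. This takes at most $|V_\gamma|\cdot|\Sigma|$ subsumption tests.

\begin{theorem}[Construction]\label{th:main}
Let $\langle\T,\Sigma,C_1\isa C_2\rangle$ be an abduction problem with
translation $\Psi$. A TBox $\Hy$ is a connection-minimal hypothesis iff there
are $\gamma\in\PIn$ and sets $L_t\subseteq\Lambda_t$ such that
\[
\Hy=\{L_t\isa X_t\mid t\in V_\gamma,\ \T\not\models L_t\isa X_t\}.
\]
It is saturated iff this holds with $L_t=\Lambda_t$ for all $t$. It is packed
iff this holds with $L_t=\Lambda_t$ for all $t$ and with $\gamma$ tight.
\end{theorem}

The proof, in App.~\ref{app:constr}, shows that the clauses in $\PIn$ describe
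the minimal subsumees embedded \emph{injectively} in the least Herbrand model.
Dropping a literal then corresponds to a deletion in the tree.

\begin{example}
In the admissions example, put $t_i=\cp^i(\sk(\sk_0))$. Up to the choice of
copies, $\PIn$ contains the two clauses
\begin{gather*}
\neg P(t_0)\vee\neg\s{Logic}^-(t_0)\vee\neg\s{Coding}^-(t_0),\\
\textstyle\bigvee_{i\le2}\neg P(t_i)\vee\neg\s{Logic}^-(t_0)\vee
\neg\s{Coding}^-(t_1)\vee\neg\s{Writing}^-(t_2).
\end{gather*}
Both are tight. They yield $\Hy_{\mathrm a1}$ and $\Hy_{\mathrm a2}$.
\end{example}

\paragraph{\textbf{Termination.}}
The set $\PIn$ is usually infinite, but it need not be enumerated.

\begin{theorem}\label{th:term}
For every abduction problem of size $n$, the following hold.
\begin{enumerate}
\item The sets of connection-minimal, of saturated and of packed hypotheses can
be computed in time $2^{2^{O(n)}}$. In each case, prime implicates of height
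$2^{2^{O(n)}}$ suffice in Th.~\ref{th:main}.
\item Up to equivalence, the saturated hypotheses can be listed in time
$2^{n^{O(1)}}$. If $\T$ does not contain $\top$, so can the constructible ones.
\end{enumerate}
\end{theorem}

The proof (App.~\ref{app:term}) replaces a tree by a finite profile. The profile
records which names the tree entails, and which it still entails after each
single deletion. This is a set of sets of names, which causes the double
exponential. Up to equivalence, polynomially many deletions are enough.

For subset-minimal hypotheses, trees can be avoided altogether. As in the
solution trees of~\cite[App.~D]{HKTW}, we compare hypotheses after splitting
their right-hand sides. Let
\begin{align*}
\s{split}(\Hy)&=\{L\isa B\mid (L\isa X)\in\Hy,\ B\in X\setminus L\},\\
\s{Cand}&=\{\lambda(u)\isa B\mid u\text{ a vertex of }\G,\
B\in\Sigma\setminus\lambda(u)\}.
\end{align*}
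Then $\s{split}(\Hy)$ is equivalent to $\Hy$, and is a subset of $\s{Cand}$ if
$\Hy$ is saturated. The \emph{subset-minimal} saturated (constructible)
hypotheses are the inclusion-minimal sets $\s{split}(\Hy)$ with $\Hy$ saturated
(constructible).

\begin{theorem}\label{th:horn}
One can compute in polynomial time a propositional Horn formula $\Theta$, whose
variables include the elements of $\s{Cand}$, such that $S\subseteq\s{Cand}$ is
a subset-minimal saturated hypothesis iff $\bigvee_{\alpha\in S}\neg\alpha$ is a
prime implicate of $\Theta$. If $\T$ does not contain $\top$, the subset-minimal
constructible hypotheses are those among these sets that have no empty left-hand
side. Moreover:
\begin{enumerate}
\item Both kinds of subset-minimal hypotheses can be recognized in polynomial
time, and listed in time $2^{O(n^2)}$ and polynomial space.
\item If $\Sigma$ contains all names of the normalized problem, they can be
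listed with polynomial delay.
\item One can decide in polynomial time whether a connection-minimal hypothesis
exists and, if so, compute a TBox equivalent to a packed one.
\end{enumerate}
\end{theorem}

The formula $\Theta$ evaluates the duplicate clauses on $\G$ instead of on
terms. The details are in App.~\ref{app:horn}.

\section{Complexity}\label{sec:complexity}

Finding some hypothesis is thus easy, up to equivalence. Checking a given one is
much harder.

\begin{theorem}\label{th:complexity}
Given an abduction problem and a set $\Hy$ of flat CIs over $\Sigma$, the
following problems are complete for the indicated classes under polynomial-time
reductions.
\begin{center}\upshape
\begin{tabular}{l@{\quad}|@{\quad}c@{\qquad}c}
kind of hypothesis & is $\Hy$ one? & is $\Hy$ equivalent to one?\\\hline
connection-minimal & \TwoExp & \Exp\\
saturated & \TwoExp & \Exp\\
packed & \TwoExp & \TwoExp
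\end{tabular}
\end{center}
For TBoxes without $\top$, equivalence to a constructible hypothesis is
\Exp-complete. Each lower bound holds with $|\Sigma|\le3$ and a fixed $\Hy$
consisting of one CI.
\end{theorem}

The upper bounds are proved in App.~\ref{app:term} and the lower bounds in
App.~\ref{app:lower}. The idea for \TwoExp-hardness is as follows. We place a
token on every node of a tree. The TBox ensures that the token at a node $v$ is
redundant exactly if an alternating word automaton accepts the path to $v$.
Minimality then says that the automaton rejects the paths to \emph{all} nodes.
This suffices to verify a computation tree of an alternating Turing machine with
exponential space.

Since $\Exp\neq\TwoExp$, the gap shown in Ex.~\ref{ex:fail} cannot be closed by
preprocessing.

\begin{corollary}
Equivalence to a packed hypothesis is not polynomial-time reducible to
equivalence to a constructible hypothesis.
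\end{corollary}

Both bounds in the first part of Th.~\ref{th:term} must also be doubly
exponential (App.~\ref{app:lower}).

\begin{proposition}\label{prop:optimal}
There are problems of size $O(k)$ with $2^{2^{\Omega(k)}}$ pairwise inequivalent
connection-minimal hypotheses. There are problems of size polynomial in $k$ with
a packed hypothesis that Th.~\ref{th:main} yields only from prime implicates of
height at least $2^{2^k}$.
\end{proposition}

\section{Conclusion}

We have characterized all connection-minimal hypotheses in \EL\ by prime
implicates, computed them within optimal worst-case bounds, and determined the
complexity of recognizing them. The results favor saturated hypotheses taken up
to equivalence, and in particular the subset-minimal ones, for which
propositional Horn reasoning can replace first-order saturation. We have not
implemented these algorithms. It would be interesting to compare
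Th.~\ref{th:horn} experimentally with the prototype of~\cite{HKTW}, and to
extend the analysis to hypotheses with role restrictions and to more expressive
logics.

\appendix

\section{Canonical Models and Types}\label{app:basic}

The next two lemmas are standard (cf.~\cite{BBL,LW}). We prove them in the form
we need.

\begin{lemma}\label{lem:can}
$\G$ is a model of $\T$, and a concept $D$ holds at a vertex $u$ iff
$\T\models F(u)\isa D$. For $X\subseteq\Sigma$, we have
$\T\models\lambda(u)\isa X$ iff $X\subseteq\lambda(u)$.
\end{lemma}
\begin{proof}
An $r$-edge from $u$ to $e$ implies $\T\models F(u)\isa\exists r.F(e)$. By
induction on $D$, if $D$ holds at $u$, then $\T\models F(u)\isa D$. Hence $\G$
satisfies the CIs of $\T$ whose right-hand side is in $N$. It satisfies the
others by the definition of its edges. The remaining claims follow because $\G$
is a model of $\T$ in which $F(u)$ and $\bigsqcap\lambda(u)$ hold at $u$. \qed
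\end{proof}

For $X\subseteq N$, let $\s{cl}(X)$ be the least subset of $N$ that contains
$X\cup\{\top\}$ and is closed under the entailed CIs $A\isa B$ and the CIs
$A_1\sqcap A_2\isa B$ of $\T$. Put
$\s{ex}_r(X)=\{B\mid(\exists r.A\isa B)\in\T,\ A\in X\}$. The \emph{type} of a
node $w$ of a tree is
\[
\s{tp}(w)=\s{cl}\Bigl(l(w)\cup
\bigcup_{r}\ \bigcup_{w'\text{ an $r$-child of }w}\s{ex}_r(\s{tp}(w'))\Bigr).
\]
The type $\s{tp}(\Tr)$ of a tree is that of its root.

\begin{lemma}\label{lem:type}
For $A\in N$, we have $A\in\s{tp}(\Tr)$ iff $\T\models C_\Tr\isa A$.
\end{lemma}
\begin{proof}
Each step in the definition of types is sound. For the converse, take the
disjoint union of $\G$ and $\Tr$, where the names in $\s{tp}(w)$ hold at $w$.
Add an $r$-edge from $w$ to $e=(A\isa\exists r.B)$ whenever $A\in\s{tp}(w)$. The
only CIs that could now fail have the form $\exists r.A'\isa B'$, along such a
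new edge. But if $A'$ holds at $e$, then $\T\models B\isa A'$, so
$\T\models A\isa B'$ and $B'\in\s{tp}(w)$. We obtain a model of $\T$ in which
the root satisfies $C_\Tr$ and no name outside its type. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:witness}]
Let $\Tr[L]$ be $\Tr$ with its labeling replaced by $L$. By
Lemma~\ref{lem:can},
\begin{equation}\label{eq:real}
\T\models C_1\isa C_{\Tr[L]}\quad\text{iff}\quad
(\Tr,h,L)\text{ is a rooted match for some }h.
\end{equation}
A minimal subsumee $\Tr$ has no two equal sibling branches, so it is the
description tree of $D_2=C_\Tr$. Given $D_1$ and $\phi$ as in Def.~\ref{def:cm},
put $L=l_1\circ\phi$. Then $D_1$ is subsumed by $C_{\Tr[L]}$, so $L$ belongs to
a rooted match. Conversely, given a rooted match, put $D_1=C_{\Tr[L]}$. Its
description tree arises from $\Tr[L]$ by identifying equal sibling branches, and
the quotient map $\phi$ satisfies $l_1\circ\phi=L$.

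So the functions $l_1\circ\phi$ are exactly the functions $L$ of rooted matches
of $\Tr$. This family is closed under shrinking labels. Hence $L$ can be
enlarged at a single node iff it is not pointwise maximal. Finally, $\Hy(\W)$ is
a hypothesis for every witness $\W=(\Tr,h,L)$, since $\T\cup\Hy(\W)$ entails
$C_1\isa C_{\Tr[L]}\isa C_\Tr\isa C_2$. \qed
\end{proof}

\section{Construction}\label{app:constr}

We first describe the least Herbrand model of
clauses~\eqref{c:first}--\eqref{c:copy}. Define \emph{live} terms $t$, each with
a vertex $\s{end}(t)$ of $\G$, inductively. The term $\sk_0$ is live, with
vertex $u_0$. If $t$ is live, so is $\cp(t)$, with the same vertex. If moreover
$\G$ has an edge from $\s{end}(t)$ to $e$, then $\sk_e(t)$ is live, with vertex
$e$. The least model consists of the following atoms, for live $t$:
\begin{itemize}
\item $A(t)$, where $A\in N$ holds at $\s{end}(t)$;
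\item $r(t,\cp^i(\sk_e(t)))$, where $i\ge0$ and $\G$ has an $r$-edge from
$\s{end}(t)$ to $e$.
\end{itemize}
Indeed, these atoms are derivable by induction on terms, and they are closed
under the clauses. The other definite clauses of $\Psi$ derive only duplicate
atoms. The terms reachable from $\sk_0$ along role atoms form a possibly
infinite tree~$\Un$.

Let $\B$ be a finite set of ground atoms $P(t)$ and $B^-(t)$ with $B\in\Sigma$,
and let $\gamma_\B$ be the disjunction of their negations. We allow additional
constants in $\B$. Let $\Tr_\B$ be the largest subtree of $\Un$ with root
$\sk_0$ in which every other node $t$ has $P(t)\in\B$. Label it by
$l(t)=\{B\mid B^-(t)\in\B\}$.

\begin{lemma}\label{lem:impl}
$\Psi\models\gamma_\B$ iff $\Tr_\B$ is a subsumee.
\end{lemma}
\begin{proof}
The only negative clause of $\Psi$ is $\neg C_2^-(\sk_0)$. So
$\Psi\models\gamma_\B$ iff the definite clauses derive $C_2^-(\sk_0)$ from $\B$.
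No clause derives an atom $P(t)$. For a node $t$ of $\Tr_\B$,
clause~\eqref{c:last} therefore applies with $x=t$ exactly along the edges to
the children of $t$ in $\Tr_\B$. Thus the definite clauses
in~\eqref{c:goal}--\eqref{c:last} reproduce the definition of types. By
induction from the leaves, $A^-(t)$ is derivable iff $A\in\s{tp}(t)$. Now apply
Lemma~\ref{lem:type}. \qed
\end{proof}

Since $\T\not\models\top\isa C_2$, the case $\B=\emptyset$ shows that $\Psi$ is
satisfiable. Hence $\Lambda_t=\lambda(\s{end}(t))$ for all $t$ in $\Un$.

\begin{lemma}\label{lem:prime}
An implicate $\gamma_\B$ is prime iff no proper subclause is an implicate.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, let $\varphi$ be an implicate, possibly
with variables, such that $\varphi\models\gamma_\B$. The interpretation in which
all atoms are true falsifies $\gamma_\B$, so $\varphi$ is negative. The Herbrand
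interpretation $\B$ also falsifies $\gamma_\B$, so some instance of $\varphi$ is
a subclause of $\gamma_\B$. Replace the variables of $\varphi$ by a fresh
constant. The result is an implicate, and terms containing that constant are not
in $\Un$. By Lemma~\ref{lem:impl}, the ground literals of $\varphi$ already form
an implicate. It is a subclause of $\gamma_\B$, hence all of $\gamma_\B$. Thus
$\gamma_\B\models\varphi$. \qed
\end{proof}

\begin{proof}[of Th.~\ref{th:main}]
Say that $\B$ \emph{describes} $\Tr_\B$ if it contains only the atoms $P(t)$ for
the non-root nodes of $\Tr_\B$ and the atoms for its labels. Any other atom can
be dropped without changing $\Tr_\B$. If $\B$ describes $\Tr_\B$, dropping one
atom performs one deletion, and every deletion arises in this way. By
Lemmas~\ref{lem:impl} and~\ref{lem:prime}, we have $\gamma_\B\in\PIn$ iff $\B$
describes $\Tr_\B$ and $\Tr_\B$ is a minimal subsumee.

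Hence each $\gamma\in\PIn$ with sets $L_t\subseteq\Lambda_t$ gives a witness,
with nodes $V_\gamma$, labels $X_t$, $h=\s{end}$ and $L(t)=L_t$. Conversely,
every witness $(\Tr,h,L)$ is isomorphic to one of this form. Send its root to
$\sk_0$, and if $w$ is sent to $t$, send the $i$-th child $w'$ of $w$ to
$\cp^i(\sk_{h(w')}(t))$. This is an injective embedding into $\Un$ that turns
$h$ into $\s{end}$.

The witness is saturated iff $L_t=\Lambda_t$ for all $t$. By~\eqref{eq:real}, it
is packed iff in addition $\gamma$ is tight. Lemma~\ref{lem:witness} completes
the proof. \qed
\end{proof}

The same method describes the constructible hypotheses. Call a match
\emph{plain} if it is saturated, maps siblings to distinct vertices, and has
$\lambda(h(w))\ne\emptyset$ whenever $l(w)\neq\emptyset$.

\begin{lemma}\label{lem:plain}
If $\T$ does not contain $\top$, the constructible hypotheses are exactly the
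TBoxes $\Hy(\W)$ for plain witnesses $\W$.
\end{lemma}
\begin{proof}
Let $\Un_0$ be the part of $\Un$ without $\cp$, which is the unraveling of $\G$
from $u_0$. Its atoms over names and roles follow from $\Phi$ and form a model
of $\Phi$. So they are exactly the ground atoms that $\Phi$ entails. Let $\B$ be
a finite set of atoms $B^-(t)$ with $B\in\Sigma$ and $t$ in $\Un_0$. Let $\Tr$
be the subtree spanned by $\sk_0$ and these terms, labeled according to $\B$.

If $\Tr$ is a subsumee, then $\Phi\models\gamma_\B$. Otherwise, take the model
built for $\Tr$ in Lemma~\ref{lem:type}, rename its names to their duplicates,
and glue it to $\Un_0$ along $\Tr$. Original names hold only in $\Un_0$, and
duplicates only in the glued model. As $\T$ has no $\top$, an element without
original names triggers no CI of $\T$, at itself or at a predecessor. The same
holds for duplicates and $\T^-$. So we have a model of $\T\cup\T^-$, which
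expands to a model of $\Phi\cup\B$. Thus $\gamma_\B$ is an implicate iff $\Tr$
is a subsumee.

Terms with a fresh constant can be interpreted by one extra element that has all
names and duplicates, a loop for each role, and no other edges. Hence the proof
of Lemma~\ref{lem:prime} applies to $\Phi$. A branch without labels has type
$\{\top\}$ and contributes nothing to the type of its parent. Therefore minimal
subsumees have no such branches, and $\gamma_\B$ is prime iff $\Tr$ is a minimal
subsumee. Finally, the subtrees of $\Un_0$ with root $\sk_0$ correspond to the
rooted maps $h$ that send siblings to distinct vertices, and
$X_t\not\subseteq\Lambda_t$ iff $\T\not\models\Lambda_t\isa X_t$ by
Lemma~\ref{lem:can}. \qed
\end{proof}

\section{Termination}\label{app:term}

We prove Th.~\ref{th:term} and the upper bounds of Th.~\ref{th:complexity}.
Every match is built from single nodes by the operation $\M\lhd_r\M'$, which
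attaches $\M'$ as a new $r$-child of the root of $\M$. It is allowed if $\G$ has
an $r$-edge from the root vertex of $\M$ to that of $\M'$. If the two trees have
types $\tau$ and $\tau'$, the result has type
$\tau\oplus_r\tau'=\s{cl}(\tau\cup\s{ex}_r(\tau'))$.

\subsection{All Hypotheses}

The \emph{profile} of $\M=(\Tr,h,L)$ is the tuple
$(u,\tau,\s{Del},\s{Fit},\s{Gap},\Hy(\M))$, where
\begin{itemize}
\item $u$ is the image of the root under $h$, and $\tau=\s{tp}(\Tr)$;
\item $\s{Del}$ is the set of types of the trees obtained from $\Tr$ by one
deletion;
\item $\s{Fit}$ is the set of images of the root under the edge-preserving maps
$h'$ with $L(w)\subseteq\lambda(h'(w))$ for all $w$;
\item $\s{Gap}$ is defined like $\s{Fit}$, with at least one inclusion strict.
\end{itemize}
Then $\M$ is a witness iff $u=u_0$, $C_2\in\tau$, and no member of $\s{Del}$
contains $C_2$. A witness is packed iff $u_0\notin\s{Gap}$.

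Profiles of single nodes are computed directly. Let $\s{pre}_r(Y)$ be the set of
vertices with an $r$-edge into $Y$. Using primes for the profile of $\M'$, the
profile of $\M\lhd_r\M'$ has the components $u$, $\tau\oplus_r\tau'$, and
\begin{gather*}
\{\tau\}\cup\{\sigma\oplus_r\tau'\mid\sigma\in\s{Del}\}\cup
 \{\tau\oplus_r\sigma'\mid\sigma'\in\s{Del}'\},\qquad
\s{Fit}\cap\s{pre}_r(\s{Fit}'),\\
(\s{Gap}\cap\s{pre}_r(\s{Fit}'))\cup(\s{Fit}\cap\s{pre}_r(\s{Gap}')),\qquad
\Hy(\M)\cup\Hy(\M').
\end{gather*}
Indeed, a deletion removes all of $\M'$, or takes place in $\M$, or takes place
in $\M'$. An edge-preserving map is a pair of such maps whose root images are
joined by an $r$-edge.

Start with the profiles of single nodes, and apply these equations to all
allowed pairs in rounds until nothing new appears. This computes exactly the
profiles of matches. There are $2^{O(n)}$ types and flat CIs, so the number of
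profiles, the number of rounds and the time are all $2^{2^{O(n)}}$. A profile
found in round $i$ belongs to a match of height at most $i$. For saturated
hypotheses, start from saturated single nodes.

This proves the first part of Th.~\ref{th:term}. Entailment between sets of flat
CIs is propositional Horn entailment, so all \TwoExp\ upper bounds follow by
comparing $\Hy$ with each computed hypothesis.

\subsection{Hypotheses up to Equivalence}

Let $\mathcal K$ be the class of all matches, of saturated matches, or of plain
matches. Each is closed under pruning the tree and restricting $h$ and $L$. Call
a node $w$ of a subsumee \emph{essential} if deleting any one name from $l(w)$
gives a tree that is not a subsumee.

\begin{lemma}\label{lem:essential}
A set $\Hy$ of flat CIs over $\Sigma$ is equivalent to $\Hy(\W)$ for a witness
$\W\in\mathcal K$ iff there are a rooted match $\M\in\mathcal K$ and a set
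$\Hy_1\subseteq\Hy(\M)$ such that
\begin{enumerate}
\item the tree of $\M$ is a subsumee, and $\Hy\models\Hy(\M)$;
\item $\Hy_1\models\Hy$ and $|\Hy_1|\le|\Hy|\cdot|\Sigma|$;
\item each CI in $\Hy_1$ is $L(w)\isa l(w)$ for an essential node $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\W$, take $\M=\W$, all of whose nodes are essential. Forward chaining
derives each CI of $\Hy$ from at most $|\Sigma|$ CIs of $\Hy(\W)$. Collect these
in $\Hy_1$.

Conversely, prune $\M$ to a witness $\W\in\mathcal K$. Pruning only shrinks
right-hand sides or removes CIs, and a CI entailed by $\T$ remains so. Hence
$\Hy(\M)\models\Hy(\W)$. The nodes in the third condition have non-empty labels.
They survive with their full labels, since otherwise the tree of $\W$ would be a
pruning of a tree that is not a subsumee. Thus $\Hy_1\subseteq\Hy(\W)$, and
$\Hy\models\Hy(\W)\models\Hy_1\models\Hy$. \qed
\end{proof}

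To test this condition, try all sets $\Hy_1$ of flat CIs that satisfy the second
item and contain no CI entailed by $\T$. There are exponentially many. Build
matches in $\mathcal K$ from single nodes whose CI is entailed by $\T$ or by
$\Hy$. A node whose CI is some $\alpha\in\Hy_1$ may carry the mark $\alpha$, and
each mark is used at most once. For a marked match, record only
\begin{itemize}
\item the root vertex $u$, the type $\tau$, and the set $I\subseteq\Hy_1$ of
marks used;
\item for $\alpha\in I$ and each name $B$ on its right-hand side, the type
$\tau_{\alpha,B}$ of the tree after deleting $B$ at the node marked $\alpha$;
\item the set of vertices to which the children of the root are mapped.
\end{itemize}
The operation $\M\lhd_r\M'$ now requires $I\cap I'=\emptyset$. For plain matches
it also requires that $u'$ is not in the last set. The new type for $(\alpha,B)$
is $\tau_{\alpha,B}\oplus_r\tau'$ if $\alpha\in I$, and
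$\tau\oplus_r\tau'_{\alpha,B}$ if $\alpha\in I'$. Records have polynomial size,
so all of them are found in exponential time. Accept if some record has $u=u_0$,
$I=\Hy_1$, $C_2\in\tau$, and $C_2\notin\tau_{\alpha,B}$ for all $\alpha,B$.

With Lemmas~\ref{lem:witness}, \ref{lem:plain} and~\ref{lem:essential}, this
gives the \Exp\ upper bounds. Every saturated hypothesis is equivalent to one of
the $2^{O(n^2)}$ subsets of $\s{Cand}$. Testing each subset proves the second
part of Th.~\ref{th:term}.

\section{Subset-minimal Hypotheses}\label{app:horn}

The variables of $\Theta$ are the elements of $\s{Cand}$ and the pairs $[u,A]$,
for vertices $u$ and $A\in N$. Its clauses are $\neg[u_0,C_2]$ and
\begin{align*}
&[u,A] &&\text{if }A\in\lambda(u)\cup\{\top\},\\
&(\lambda(u)\isa B)\to[u,B] &&\text{if }B\in\Sigma\setminus\lambda(u),\\
&[u,A]\to[u,B] &&\text{if }\T\models A\isa B,\\
&[u,A_1]\wedge[u,A_2]\to[u,B] &&\text{if }(A_1\sqcap A_2\isa B)\in\T,\\
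&[u',A]\to[u,B] &&\text{if }(\exists r.A\isa B)\in\T\text{ and }(u,u')\in r^\G.
\end{align*}
Call $S\subseteq\s{Cand}$ \emph{sufficient} if $\Theta\cup S$ is unsatisfiable.
This is decidable in polynomial time. The minimal sufficient sets are those for
which $\bigvee_{\alpha\in S}\neg\alpha$ is a prime implicate of $\Theta$.

\begin{lemma}\label{lem:suff}
$S$ is sufficient iff $\s{split}(\Hy(\W))\subseteq S$ for a saturated witness
$\W$. If $S$ is sufficient and has no empty left-hand side, $\W$ can be chosen
plain.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:can}, for saturated $\W$ the set $\s{split}(\Hy(\W))$ consists
of the CIs $\lambda(h(w))\isa B$ with $B\in l(w)\setminus\lambda(h(w))$. Suppose
they are in $S$. Then $[h(w),B]$ is derivable from $S$ for all $B\in l(w)$. By
induction from the leaves, it is derivable for all $B\in\s{tp}(w)$. In
particular $[u_0,C_2]$ is derivable.

Conversely, let $S$ be sufficient. Let $\Tr_u^d$ be the unraveling of $\G$ from
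$u$ to depth $d$, where a node over the vertex $v$ has label
$\lambda(v)\cup\{B\mid(\lambda(v)\isa B)\in S\}$. The types $\s{tp}(\Tr_u^d)$
increase with $d$, and so reach limits $\tau_u$. Make $[u,A]$ true iff
$A\in\tau_u$, and make a candidate true iff it is in $S$. This satisfies all
definite clauses of $\Theta$, so $C_2\in\tau_{u_0}$. Hence some $\Tr_{u_0}^d$ is
a subsumee. With the projection to $\G$ it is a saturated match, which is plain
if $S$ has no empty left-hand side. Prune it to a witness. \qed
\end{proof}

\begin{proof}[of Th.~\ref{th:horn}]
The split of a saturated hypothesis is sufficient, and every sufficient set
contains such a split. So the two families have the same minimal members. By
Lemma~\ref{lem:plain}, the same holds for splits of constructible hypotheses and
sufficient sets without an empty left-hand side. A sufficient set is minimal iff
no single element can be dropped. Together with $|\s{Cand}|=O(n^2)$, this gives
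the first item.

For the second item, let $\Sigma=N\setminus\{\top\}$. Vertices with the same
$\lambda$ then have the same successors. The same pairs $[u,A]$ are derived for
them from any $S$, so we can merge them. Eliminate the true variables $[u,A]$
with $A\in\lambda(u)\cup\{\top\}$, and identify every other $[u,B]$ with
$\lambda(u)\isa B$. Replace $\neg[u_0,C_2]$ by the clauses $[u_0,C_2]\to\alpha$
for all other variables $\alpha$. The result is a definite Horn formula over
$\s{Cand}$, and the sufficient sets are its \emph{keys}, the sets from which all
variables follow. The minimal keys of a definite Horn formula can be listed with
polynomial delay~\cite[Th.~16]{BBCKM}. If $\T$ has no $\top$, then
$F(u)\in\lambda(u)$ for all $u$, so both kinds of hypotheses coincide.

For the third item, every witness can be made saturated. So a connection-minimal
hypothesis exists iff $\s{Cand}$ is sufficient. Order $\s{Cand}$ by
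$(L\isa B)\le(L'\isa B)$ iff $L\subseteq L'$. Each CI entails those above it.
Starting from $S=\s{Cand}$, remove a $\le$-minimal element of $S$ as long as
this is possible with $S$ remaining sufficient. The result $S$ is upward closed.
No upward closed proper subset is sufficient, since it would omit a minimal
element of $S$.

Take a saturated witness $\W$ with $\s{split}(\Hy(\W))\subseteq S$, and enlarge
its function $L$ to obtain a packed witness $\W'$ on the same tree. Every
element of $\s{split}(\Hy(\W'))$ lies above one of $\s{split}(\Hy(\W))$. The
upward closure of $\s{split}(\Hy(\W'))$ is therefore a sufficient subset of $S$,
and so equals $S$. Hence $S$ is equivalent to $\Hy(\W')$. \qed
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Frames and Alternating Automata}

An \emph{alternating finite automaton} (AFA) $\Aut$ over $\Gamma$ has an initial
state $q_0$, a set of final states, and for each state $q$ and letter $b$ a
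formula $\delta(q,b)$ built from states by $\wedge$ and $\vee$, without
constants. We have $\varepsilon\in\Lang(q)$ iff $q$ is final, and
$by\in\Lang(q)$ iff $y\in\Lang(\delta(q,b))$, where $\wedge$ and $\vee$ denote
intersection and union. Put $\Lang(\Aut)=\Lang(q_0)$.

A nondeterministic automaton (NFA) becomes an AFA by adding a rejecting sink.
Complementation dualizes the formulas and swaps final and non-final states.
Union, intersection and the passage from $\Lang$ to $\Gamma^*\Lang$ each need
one new initial state.

Let $\Gamma$ contain distinguished letters $a_0,a_1,\#$. Partition it into
\emph{blocks}: the set $\{a_0,a_1\}$, and a singleton for every other letter. A
\emph{frame} is a finite prefix-closed set $K\subseteq\Gamma^*$ with
$\varepsilon\in K$ such that
\begin{itemize}
\item words of $K$ that end in $\#$, the \emph{leaves}, have no proper extension
in $K$;
\item for every other word $x\in K$, called \emph{inner}, $\{b\mid xb\in K\}$ is
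a block.
\end{itemize}
It \emph{avoids} $\Aut$ if $K\cap\Lang(\Aut)=\emptyset$.

\begin{lemma}\label{lem:frame}
It is \TwoExp-hard to decide whether some frame avoids a given AFA. Moreover,
there are AFAs of size polynomial in $k$ that are avoided by some frame, but
only by frames of height at least $2^{2^k}$.
\end{lemma}
\begin{proof}
Alternating exponential space equals \TwoExp~\cite{CKS}. Fix an alternating
one-tape machine for a \TwoExp-hard language whose head stays within $2^p$ tape
positions, with $p$ polynomial in the input length. Each state is universal,
existential or accepting. Each non-accepting configuration has two successors,
numbered $0$ and $1$, and the machine rejects by looping. An input is accepted
iff it has a finite accepting computation tree.

Configurations are words of length $2^p$ over an alphabet $\Delta$ of tape
symbols and pairs of a state and a tape symbol. The \emph{window} at position
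$j$ is the triple of symbols at $j-1,j,j+1$, with blanks beyond the ends. There
are functions $f_0,f_1\colon\Delta^3\to\Delta$ such that $f_d$ maps this window
to symbol $j$ of successor $d$.

Let $\Gamma=\{0,1\}\cup\Delta^3\cup\{a_0,a_1,o_0,o_1,\#\}$. We call $a_d$ and
$o_d$ \emph{separators} of direction $d$. A \emph{cell} is a word in
$\{0,1\}^p\Delta^3$, that is, a binary address followed by one letter, which is
a triple. A word $x$ is \emph{good} if it satisfies three conditions.
\begin{description}
\item[G1] It is a prefix of a word $\rho_0s_0\rho_1s_1\cdots\rho_ms_m$ of the
following form. Each $\rho_i$ is a sequence of cells with first address $0$ and
last address $2^p-1$, whose triples are the windows of a word $c_i\in\Delta^*$
with exactly one state. Up to trailing blanks, $c_0$ is the initial
configuration. For $i<m$, either $c_i$ is universal and $s_i\in\{a_0,a_1\}$, or
$c_i$ is existential and $s_i\in\{o_0,o_1\}$. Finally, $c_m$ is accepting and
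$s_m=\#$.
\item[G2] Whenever two cells are adjacent in $x$, the second address is the
first plus one.
\item[G3] If $x$ contains a separator and ends in a triple, it has a suffix
$zyz'$ in which $z,z'$ are cells with the same address, $y$ contains exactly one
separator, and the middle symbol of the triple of $z'$ is the image of the
triple of $z$ under $f_d$, where $d$ is the direction of that separator.
\end{description}
Condition G1 has an NFA of polynomial size. So does the negation of G2: guess
the two cells, and either an overflow or a bit that is incremented wrongly. The
suffixes in G3 form an intersection $R_0\cap R_1\cap\dots\cap R_p$. Here $R_0$
imposes everything except equality of addresses, and $R_i$ says that the first
and the last cell agree on address bit $i$. Each of these has an NFA of
polynomial size. By the closure properties above, we obtain in polynomial time
an AFA $\Aut$ for the words that are \emph{not} good.

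Consider a word that ends in $\#$ and has only good prefixes. By G1 and G2, each
$\rho_i$ lists the addresses $0,\dots,2^p-1$ in order, so each $c_i$ is a
configuration. Condition G3, for the prefix that ends with cell $j$ of
$\rho_{i+1}$, says that symbol $j$ of $c_{i+1}$ agrees with the successor of
$c_i$ selected by $s_i$. So the word encodes a computation path from the initial
configuration to an accepting one. Conversely, all prefixes of such an encoding
are good.

Thus the prefixes of the encoded branches of an accepting computation tree form
a frame that avoids $\Aut$. Conversely, in a frame that avoids $\Aut$, every
word extends to a leaf, and every leaf encodes an accepting path. After a
universal configuration, the frame continues with both $a_0$ and $a_1$. Hence it
encodes an accepting computation tree.

For the second claim, apply the construction to a deterministic machine that, on
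inputs of length $k$, counts to $2^{2^k}$ in space $2^{O(k)}$ and accepts. \qed
\end{proof}

\subsection{Testing All Prefixes by Minimality}

Each TBox below has two parts. The \emph{generating} part has only $C_1$ or
names $Y_i$ as left-hand sides, and these names are not in $\Sigma$. The
\emph{testing} part has only names as right-hand sides, and these occur neither
in $\Sigma$ nor in the generating part.

Applying the testing part exhaustively to a tree therefore gives a model of the
whole TBox, and so computes the entailed names. We say that these names
\emph{hold} at a node. On the other hand, the subsumers of $C_1$ with names in
$\Sigma$ depend only on the generating part, since the right-hand sides of the
testing part can be made true everywhere. In each reduction, deriving $C_2$
requires a name $B$ or $B'$ that occurs on no right-hand side, so
$\T\not\models C_1\isa C_2$.

A \emph{token} on a node is either a name $B'$ in its label, or an unlabeled
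leaf attached by a role $m\notin\Gamma$. We treat both variants together, and
write $\s{Tok}$ for $B'$ or $\exists m.\top$, respectively. For a frame $K$, let
$\Tr_K$ be the tree with a $b$-edge from $x$ to $xb$ for all $xb\in K$, and a
token on every $x\in K$. For $v\in K$, let $\Tr_K-v$ be this tree without the
token on $v$.

Given an AFA $\Aut$, introduce a name $Z_\theta$ for each state and each
subformula $\theta$ of a transition formula. For $y\in\{\varepsilon,\#\}$, let
$\s{Tok}_q^y$ be $\top$ if $y\in\Lang(q)$, and $\s{Tok}$ otherwise. The TBox
$\T_\Aut$ contains, for all states $q$, blocks $S\ne\{\#\}$ and compound
subformulas,
\begin{gather*}
\s{Tok}_q^\varepsilon\sqcap\exists\#.\s{Tok}_q^{\#}\isa Z_q,\qquad
\s{Tok}_q^\varepsilon\sqcap\bigsqcap_{b\in S}\exists b.Z_{\delta(q,b)}\isa Z_q,\\
Z_\theta\sqcap Z_{\theta'}\isa Z_{\theta\wedge\theta'},\qquad
Z_\theta\isa Z_{\theta\vee\theta'},\qquad Z_{\theta'}\isa Z_{\theta\vee\theta'}.
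\end{gather*}

\begin{lemma}\label{lem:token}
$Z_{q_0}$ holds at the root of $\Tr_K$. It holds at the root of $\Tr_K-v$ iff
$v\in\Lang(\Aut)$.
\end{lemma}
\begin{proof}
By induction from the leaves, all $Z_\theta$ hold at each inner node whose
subtree has all its tokens. This gives the first claim.

For the second, let $v=xy$ with $x$ inner. We show by induction on $|y|$ that
$Z_\theta$ holds at $x$ in $\Tr_K-v$ iff $y\in\Lang(\theta)$. It suffices to
treat states $q$, since compound formulas then follow by structural induction.
Blocks are disjoint and non-empty, so only the CI for the block of $x$ can
derive $Z_q$ at $x$.

If $y=\varepsilon$, the subtrees below $x$ have all their tokens, and $x$ has
none. The CI applies iff $\s{Tok}_q^\varepsilon=\top$, that is, iff
$\varepsilon\in\Lang(q)$. If $y=\#$, then $x$ has its token and $x\#$ has none,
so the CI applies iff $\#\in\Lang(q)$. Otherwise $y=by'$ with $b\neq\#$. Then
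$x$ has its token, and the subtree of a possible sibling of $xb$ has all its
tokens. So the CI applies iff $Z_{\delta(q,b)}$ holds at $xb$. By induction this
means $y'\in\Lang(\delta(q,b))$, that is, $y\in\Lang(q)$. \qed
\end{proof}

It remains to force a minimal subsumee to contain a whole frame with all its
tokens. We do this in two ways.

\begin{lemma}\label{lem:exact}
It is \TwoExp-hard to decide whether $\Hy=\{\top\isa B\sqcap B'\}$ is
connection-minimal, whether it is saturated, and whether it is packed.
\end{lemma}
\begin{proof}
Let $\Sigma=\{B,B'\}$ and $\s{Tok}=B'$. The generating part contains
$C_1\isa\exists b.C_1$ for all $b\in\Gamma$. The testing part consists of
$\T_\Aut$ and, for all blocks $S\ne\{\#\}$,
\[
B\sqcap\exists\#.B\isa E,\qquad
B\sqcap\bigsqcap_{b\in S}\exists b.E\isa E,\qquad
E\sqcap Z_{q_0}\isa C_2 .
\]
Every tree over $\Gamma$ has a rooted match, and all sets $\lambda(u)$ are
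empty. So every witness is saturated and packed. It yields $\Hy$ iff all its
non-empty labels equal $\{B,B'\}$, as every subsumee has a non-empty label.

Let $\Tr_K^B$ be $\Tr_K$ with $B$ added to all labels. It is a subsumee.
Deleting a node or an occurrence of $B$ makes $E$ fail at the root. By
Lemma~\ref{lem:token}, deleting $B'$ at $v$ leaves a subsumee iff
$v\in\Lang(\Aut)$. Thus $\Tr_K^B$ is minimal iff $K$ avoids $\Aut$, and in that
case it gives a witness for $\Hy$.

Conversely, let $\Tr$ be the tree of a witness for $\Hy$. Then $E$ holds at its
root. Unfolding a derivation of $E$ gives a subtree, with the same root and the
shape of a frame $K$, all of whose labels contain $B$. These labels must equal
$\{B,B'\}$. So the subsumee $\Tr_K^B$ is a pruning of $\Tr$. By minimality it
equals $\Tr$, and $K$ avoids $\Aut$. Now apply Lemma~\ref{lem:frame}. \qed
\end{proof}

\begin{lemma}\label{lem:packed}
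It is \TwoExp-hard to decide whether $\{\top\isa B\}$ is equivalent to a packed
hypothesis.
\end{lemma}
\begin{proof}
Let $\Sigma=\{A,B\}$ and $\s{Tok}=\exists m.\top$, and let $s$ be a new role.
The testing part consists of $\T_\Aut$ and
$\exists s.(B\sqcap Z_{q_0})\isa C_2$. Define a graph $J$ with vertices
$*,m,0,1$ and the following edges, for $d\in\{0,1\}$:
\begin{itemize}
\item from $*$ to $*$, for every role in $\Gamma\cup\{m\}$;
\item from $m$ to $*$, for every role in $\Gamma$;
\item from $d$ to $*$ for the roles $m$ and $a_{1-d}$, and from $d$ to $m$ for
the role $\#$;
\item from $d$ to each of $m,0,1$, for every role in
$\Gamma\setminus\{\#,a_{1-d}\}$.
\end{itemize}
The generating part contains $Y_i\isa\exists b.Y_j$ for each $b$-edge from $i$
to $j$, as well as $C_1\isa\exists s.Y_*$ and $C_1\isa\exists s.(A\sqcap Y_i)$
for $i\in\{m,0,1\}$.

Consider unlabeled trees over $\Gamma\cup\{m\}$. A node \emph{maps to} $i$ if
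its subtree has an edge-preserving map to $J$ that sends it to $i$. Every node
maps to $*$. Call a node \emph{blocked} if it maps to none of $m,0,1$. A node
fails to map to $m$ iff it has a token. It fails to map to $d$ iff it has a
$\#$-child with a token, or a blocked $b$-child for some
$b\in\Gamma\setminus\{\#,a_{1-d}\}$. Hence a node is blocked iff it has a token
and one of the following:
\begin{itemize}
\item a $\#$-child with a token;
\item a blocked $b$-child for some $b\in\Gamma\setminus\{\#,a_0,a_1\}$;
\item a blocked $a_0$-child and a blocked $a_1$-child.
\end{itemize}
By induction, the root is blocked iff the tree has a pruning of the form
$\Tr_K$.

The minimal subsumees are the trees of the concepts
$\exists s.(B\sqcap C_\Tr)$, where $\Tr$ is an unlabeled tree over
$\Gamma\cup\{m\}$ that is minimal such that $Z_{q_0}$ holds at its root. Each
has a rooted match in which $L$ is empty everywhere. The only possible
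enlargement of $L$ adds $A$ at the $s$-child, and it is possible iff the root of
$\Tr$ is not blocked. To see this, use~\eqref{eq:real} and the following model
of the generating part: add to $J$ copies of $m,0,1$ that have the same outgoing
edges and satisfy $A$, and a root with $s$-edges to these copies and to $*$.

So the packed witnesses for this subsumee yield $\{\top\isa B\}$ if the root of
$\Tr$ is blocked, and the inequivalent $\{A\isa B\}$ otherwise. If the root is
blocked, then $\Tr$ equals some $\Tr_K$, by minimality and
Lemma~\ref{lem:token}. Every deletion in $\Tr_K$ gives a pruning of some
$\Tr_K-v$. By the same lemma, $\Tr_K$ is minimal iff $K$ avoids $\Aut$. Thus
$\{\top\isa B\}$ is equivalent to a packed hypothesis iff some frame avoids
$\Aut$. \qed
\end{proof}

\subsection{The Remaining Bounds}

\begin{lemma}\label{lem:exp}
It is \Exp-hard to decide whether $\Hy=\{A\isa B\sqcap B'\}$ is equivalent to a
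connection-minimal hypothesis, even for TBoxes without $\top$. The same holds
for saturated and for constructible hypotheses.
\end{lemma}
\begin{proof}
Deciding whether a nondeterministic bottom-up tree automaton rejects some ground
term over its ranked alphabet is \Exp-complete (\cite{Seidl}; see
also~\cite[Sect.~1.7]{TATA}). For a symbol $f$ of arity $k\ge1$, let
$f(D_1,\dots,D_k)$ denote the concept
$\exists f_1.D_1\sqcap\dots\sqcap\exists f_k.D_k$, with new roles $f_i$. For a
constant $f$, let $f()$ denote $\exists f_1.A$. Each ground term $t$ thus
denotes a concept $D_t$.

Let $\Sigma=\{A,B,B'\}$. The generating part contains $C_1\isa A$ and
$C_1\isa\exists f_i.C_1$ for all roles. The testing part contains
\begin{align*}
f(Z_{q_1},\dots,Z_{q_k})&\isa Z_q &&\text{for each transition }
 f(q_1,\dots,q_k)\to q,\\
f(E,\dots,E)&\isa E &&\text{for each symbol }f,\\
B'\sqcap Z_q&\isa C_2 &&\text{for each final state }q,
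\end{align*}
and $B\sqcap B'\sqcap E\isa C_2$. Then $E$ holds at the root of a tree iff some
$\Tr_{D_t}$ is a pruning of it. Moreover, $Z_q$ holds at the root of $\Tr_{D_t}$
iff the automaton can reach $q$ on $t$.

If $t$ is rejected, the tree of $B\sqcap B'\sqcap D_t$ is a minimal subsumee.
Its siblings are reached by distinct roles, and $\lambda(u)=\{A\}$ for all $u$.
So it has a plain witness, which yields $\Hy$. If all terms are accepted, then
$E$ holds at a root only together with some $Z_q$ with $q$ final. No minimal
subsumee then contains $B$, so no connection-minimal hypothesis entails $\Hy$.
\qed
\end{proof}

Lemmas~\ref{lem:exact}, \ref{lem:packed} and~\ref{lem:exp} complete the proof of
Th.~\ref{th:complexity}.

\begin{proof}[of Prop.~\ref{prop:optimal}]
Let $\Sigma=\{A_1,\dots,A_k,B\}$, $E_0=B$ and $E_k=C_2$. Let $\T$ contain
$C_1\isa\exists r.C_1$, $C_1\isa\exists s.C_1$, and, for $1\le i\le k$,
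\[
C_1\isa A_i,\qquad \exists r.E_{i-1}\sqcap\exists s.E_{i-1}\isa E_i .
\]
The full binary tree of height $k$ with $B$ at its $2^k$ leaves is a minimal
subsumee, and $L$ may assign any subset of $\{A_1,\dots,A_k\}$ to each leaf.
Each non-empty family $\mathcal F$ of subsets of size $\lfloor k/2\rfloor$
therefore gives the connection-minimal hypothesis
$\{L\isa B\mid L\in\mathcal F\}$. Distinct families give inequivalent
hypotheses, which proves the first claim.

For the second, apply the reduction of Lemma~\ref{lem:exact} to the AFAs from
the second part of Lemma~\ref{lem:frame}. Then $\{\top\isa B\sqcap B'\}$ is
packed, and the tree of every witness for it has the shape of a frame that
avoids $\Aut$. \qed
\end{proof}

\end{document}
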